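\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{V^{\mathrm{opt}}}
\newcommand{\stmt}[2]{\par\medskip\textbf{#1:} {\itshape #2}\par\medskip}
\newcommand{\pf}[1]{\textbf{\textit{Proof of #1:}}}
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}
\begin{document}

\title{The Worst-Case Efficiency of Scheduling Energy Harvesting Sensors with Unobserved Finite Batteries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fusion center polls $k$ of $m$ energy harvesting nodes in each time slot. Each battery holds the energy of $B$ packets, and the center learns only which polls succeeded. The harvests are arbitrary, but do not depend on the random choices of the scheduler. Efficiency is the worst-case long-run ratio of expected throughput to the offline optimum. We show that the best efficiency is of order $\min\{1,\sqrt\beta\}$, where $\beta=kB/m$, and we find its exact asymptotics at both ends. As $\beta\to0$ it is $(1+o(1))\sqrt{2\beta}$, uniformly in $k$ and $B$. As $\beta\to\infty$ and $m/k\to\infty$ it tends to $1-1/e$, which is also the limit for causal schedulers that see every battery. In that regime, battery reports do not improve the worst-case guarantee. The limit is attained by polling exhaustively along random lists and returning periodically to the head of each list. Randomization is necessary: without battery reports, deterministic policies cannot exceed $1/2+O(k/m)$ for any $B$.
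\end{abstract}

\section{Introduction}

A sensor that lives on harvested energy loses whatever arrives while its battery is full. A fusion center (FC) that shares $k$ channels among $m$ such sensors should therefore poll each of them before it overflows. If the sensors do not report their battery levels, the FC has to rely on the successes and failures of its own polls. We call such a scheduler \emph{blind}. This paper asks how much throughput blindness costs, and how the answer depends on the battery capacity $B$.

For Markovian harvests, myopic round-robin policies are optimal in several special cases \cite{ISS,BG}. Gul and Uysal-Biyikoglu \cite{GU} asked for a policy that works for all types of harvesting processes. Their policy, UROP, visits the nodes in a random cyclic order and keeps each node until it fails. They argued that it is asymptotically optimal for infinite batteries and admissible harvests; see also \cite{GD}. They suggested that a blind scheduler can do almost as well as an omniscient one, and supported this for finite batteries by simulation. Feedback on whether a queue is empty has also been studied for unbounded queues, with stochastic \cite{MGK} and adversarial \cite{PMST} arrivals. In those models a late visit only postpones service. With a finite battery it loses energy for good.

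When the batteries are visible, $k=1$ and the harvests are integers, the problem is packet buffering in a multi-queue switch. Every work-conserving policy obtains half of the offline optimum \cite{AR}. The fraction $1-1/e$ is attained asymptotically by a randomized policy of Azar and Richter \cite{AR}, and for $B\gg\log m$ by a deterministic policy of Azar and Litichevskey \cite{AL}. Bienkowski \cite{Bi} proved that no larger fraction is possible as $m\to\infty$. Both optimal policies observe every arrival, and neither has to spend a slot to discover that a queue is empty. We know of no earlier constant-factor guarantee for blind scheduling with finite batteries and arbitrary harvests.

Let $\eta_{\rm b}$ and $\eta_{\rm o}$ be the best worst-case efficiencies of blind policies and of causal omniscient policies. Both classes may randomize, and the harvests are fixed in advance. With $\beta=kB/m$, we prove
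\begin{align}
&\eta_{\rm b}\to1-1/e\ \text{ and }\ \eta_{\rm o}\to1-1/e &&\text{as }\beta\to\infty\text{ and }m/k\to\infty,\label{large}\\
&\eta_{\rm b}=(1+o(1))\sqrt{2\beta},\ \text{ whereas }\eta_{\rm o}\ge1/2 &&\text{as }\beta\to0,\label{small}\\
&\eta_{\rm b}=\Theta\big(\min\{1,\sqrt\beta\}\big)&&\text{for all }k<m\text{ and }B.\label{order}
\end{align}
The critical battery size is thus $m/k$, the length of one round-robin cycle. Far above it, blindness costs nothing in the worst case. Far below it, blindness costs an unbounded factor. UROP is suboptimal at both ends: its efficiency is $O(\beta)$, and is at most $1/2+O(k/m)$.

Our policy for large batteries gives the nodes fixed random priorities. This is the idea of the Ranking algorithm of Karp, Vazirani and Vazirani \cite{KVV}. Schmidt \cite{Sc} proposed random priorities for packet buffering (see \cite{Bi} on the ratio claimed there), and Hathcock et al.\ \cite{HJPSZ} extended Ranking to matroid rank valuations. Our analysis of an idealized priority system follows the usual proofs for Ranking \cite{BM,DJK}. Those proofs need a monotonicity property that blind polling lacks, since a delayed visit can catch energy that a timely visit would have missed. The main new step is a comparison of the blind system with the idealized one on every sample path (Lemma 4). Small batteries need a different policy, which searches at random and keeps watching the nodes that it has found full.

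Section II gives the model. Section III proves upper bounds on efficiency, and Section IV treats deterministic policies and UROP. Section V analyzes the idealized system. Sections VI and VII present the blind policies for large and small batteries, and Section VIII concludes.

\section{System Model and Problem Formulation}

There are $m$ nodes and $k<m$ channels, and we put $n=\lceil m/k\rceil\ge2$. Every node always has data. A packet takes one slot and one unit of energy. Each battery has integer capacity $B\ge1$, starts empty and does not leak.

In slot $t$, node $i$ first harvests a real amount $h_i(t)\ge0$. The FC then polls a set $S(t)$ of at most $k$ nodes. The battery level $b_i(t)$ and the number $d_i(t)$ of packets sent obey
\[
b_i(t)=\min\{B,\ b_i(t-1)-d_i(t-1)+h_i(t)\},\qquad d_i(t)=1(i\in S(t))\,1(b_i(t)\ge1),
\]
with $b_i(0)=d_i(0)=0$. A poll \emph{succeeds} if a packet is sent and \emph{fails} otherwise. Harvested energy that does not overflow is \emph{accepted}. The node is \emph{full} in slot $t$ if $b_i(t)=B$.

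A \emph{blind} policy knows $m$, $k$, $B$ and the outcomes of its earlier polls. An \emph{omniscient} policy also knows all past and present harvests, and hence all battery levels. Neither knows the future harvests or the horizon $N$. Let $V^\pi$ be the number of packets that policy $\pi$ collects in $N$ slots. Let $\opt$ be the maximum over all schedules for the same harvests.

\textit{Definition 1 (Efficiency):} The efficiency $\eta(\pi)$ is the supremum of the numbers $\eta$ for which there is a constant $C$ such that
\[
\E V^\pi\ge\eta\,\opt-C\qquad\text{for all $N$ and all harvest sequences.}
\]
The expectation is over the random choices of $\pi$. The suprema of $\eta(\pi)$ over blind and over omniscient policies are $\eta_{\rm b}$ and $\eta_{\rm o}$.

By conditioning, such a guarantee holds for every random harvesting process that is independent of the choices of the policy. The process may be correlated, nonstationary or overloaded.

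\textbf{Remark 1:} Three elementary facts will be used. Reducing some withdrawals from a battery keeps the other withdrawals feasible. In slots $s,\dots,s'$, node $i$ sends at most $B+\sum_{t=s+1}^{s'}h_i(t)$ packets under any schedule. Finally, $\eta_{\rm b}$ is nonincreasing in $m$, because the FC can simulate extra nodes that never harvest. When we construct policies, we may therefore assume $m=kn$.

\stmt{Lemma 1 (Greedy use of a battery)}{Two batteries of equal capacity receive the same harvests, and the first starts at least as high as the second. Whenever the second withdraws $w$, the first withdraws at least $\min\{w,p\}$, where $p$ is its level. Then the first has always withdrawn at least as much in total as the second. The same holds with $\min\{w,\lfloor p\rfloor\}$ if all withdrawals are integers.}

\pf{Lemma 1} Let $p'$ be the second level, and let $D$ be the first total minus the second. We maintain $D\ge0$ and $D+p\ge p'$. A harvest $h$ preserves both, since $D+\min\{B,p+h\}\ge\min\{B,p'+h\}$. A withdrawal leaves $D+p-p'$ unchanged. The new value of $D$ is at least $\min\{D,D+p-w\}\ge0$, because $w\le p'$. In the integer case use $D+\lfloor p\rfloor\ge\lfloor p'\rfloor\ge w$. \done

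\section{Limits on Efficiency}

We first transfer a theorem of Bienkowski \cite{Bi} to $k$ channels. In his model, packets arrive at integer times at $m_0$ buffers of size one. A fractional online algorithm removes a total load of at most one per step, and is credited with all the load that it accepts. He proves that for every $\epsilon>0$ there is an $m_0$ with the following property. For every deterministic fractional online algorithm there is a finite input on which an integral offline schedule sends $v\ge1$ packets, while the algorithm accepts at most $(1-1/e+\epsilon)v$.

\stmt{Theorem 1 (Omniscient policies)}{Always $\eta_{\rm o}\ge1/2$. For every $\epsilon>0$ there is an $m_0$ such that $\eta_{\rm o}\le1-1/e+\epsilon$ for all $B$ and all $m\ge km_0$.}

\pf{Theorem 1} For the first claim, poll as many nodes with $b_i(t)\ge1$ as possible. In the slots with $k$ successes, the optimum sends at most $V^\pi$ packets in total. In the other slots every node that can send does so. By Lemma 1, the optimum sends at most $V^\pi$ packets in those slots as well.

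For the second claim, fix $\pi$. Represent each buffer by a group of $k$ nodes and each step by $B$ slots. Represent an arrival by a harvest of $B$ at every node of the group. We build the harvests in rounds.

With the earlier rounds fixed, define a fractional algorithm that starts empty. In each step it removes from a buffer the expected number of packets that $\pi$ takes from the group, divided by $kB$, or the whole load if that is smaller. This algorithm is deterministic and online. The load of a buffer never exceeds the expected energy of its group divided by $kB$, and both equal one after an arrival. Hence $\pi$ accepts in expectation at most $kB$ times what the algorithm accepts.

Use Bienkowski's input for this algorithm, and end the round when the offline schedule has sent its $kBv$ packets. In this round $\pi$ accepts at most $(1-1/e+\epsilon)kBv$ in expectation. A policy cannot send more than it accepts, and the number of rounds is arbitrary. \done

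A blind policy has a further handicap: it must find the nodes that are harvesting.

\stmt{Theorem 2 (Blind policies)}{For all $m$, $k$ and $B$, we have $\eta_{\rm b}\le\sqrt{2\beta}+k/m$.}

\pf{Theorem 2} Use rounds of $\tau$ slots. In each round, an independent uniformly random set of $k$ \emph{active} nodes harvests one unit per slot, and the other nodes harvest nothing. The optimum sends $k\tau$ packets per round.

Condition on the earlier rounds and on the random choices of the policy. Its polls then depend only on which of the nodes already polled in this round are active. By symmetry, the $j$th distinct node that it polls is active with probability at most $k/m$. By slot $s$ of the round it has polled at most $ks$ nodes. So it collects in expectation at most $\sum_{s=1}^{\tau}k^2s/m$ packets from active nodes in the round.

An inactive node can spend only what was left at the end of its last active round. This accounts for at most $kB$ packets per round on average. Therefore
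\[
\eta_{\rm b}\le\frac B\tau+\frac{k(\tau+1)}{2m}.
\]
Take $\tau=\lceil\sqrt{2mB/k}\rceil$. \done

\section{Efficiency of Deterministic Policies and UROP}

UROP \cite{GU} keeps a node on its channel while it succeeds. After a failure, the channel takes the next node, in a fixed random cyclic order, that is not already scheduled. The next theorem shows that neither UROP nor any deterministic blind policy approaches $1-1/e$, however large the batteries are.

\stmt{Theorem 3}{Let $m>3k$, and let $B$ be arbitrary.

(i) Every deterministic blind policy has efficiency at most $\frac{m+k}{2(m-k)}$.

(ii) UROP has efficiency at most $\min\big\{\frac{4kB}{m-2k},\ \frac{m+6k}{2(m-3k)}\big\}$.}

\pf{Theorem 3} \textit{(i)} We describe one round, which can be repeated. Fill every battery in slot 1, and simulate the policy for $\tau=\lfloor(m-k)B/k\rfloor$ slots with no further harvest. It makes at most $(m-k)B$ polls, so some $k$ nodes are polled at most $B$ times each.

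Give these $k$ nodes one unit in each of the slots $2,\dots,\tau+1$. Their polls in the first $\tau$ slots succeed either way, so the policy acts as in the simulation. It accepts at most $mB+kB$. An offline schedule serves the $k$ nodes for $\tau$ slots and then empties all $m$ full batteries, which ends the round. It sends $k\tau+mB\ge2(m-k)B$ packets.

\textit{(ii)} Let $2k$ special nodes harvest $1/2$ per slot. Serving them alternately yields $k$ packets per slot. A visit of UROP to a special node yields fewer than $2B$ packets. If the other nodes never harvest, each cycle of UROP contains at least $m-2k$ failures and fewer than $4kB$ successes. This gives the first bound.

For the second bound, start each round by filling every battery. Let the special nodes harvest only in slots $2,\dots,\tau+1$, where $\tau=\lfloor(m-3k)B/k\rfloor$. Before UROP selects a special node for the second time in the round, it must empty at least $m-3k$ ordinary nodes and see them fail. This takes more than $\tau$ slots. Counting the visits already in progress, at most $3k$ visits to special nodes meet the first $\tau$ slots. So UROP accepts at most $mB+6kB$. An offline schedule sends at least $k\tau+(m-2k)B\ge2(m-3k)B$ packets. \done

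\section{An Omniscient Fluid Policy}

This section studies an idealized system, which the blind policy of Section VI will track. Split the $m=kn$ nodes into $k$ ordered lists of length $n$, with all arrangements equally likely. Each list owns one channel.

Time is divided into frames $f=1,\dots,F$. The batteries have capacity $B'$, and energy is served as a fluid. The harvest $\bar h_j(f)$ of a frame is credited at the end of that frame. In each frame a channel can serve an amount $M$, which it offers to its nodes in list order.

Number the nodes of a list $1,\dots,n$. Node $j$ is offered $c_j(f)$, sends $x_j^*(f)$ and ends the frame at level $p_j(f)$, where $p_j(0)=0$, $c_1(f)=M$ and
\begin{equation}\label{fluid}
\begin{gathered}
x^*_j(f)=\min\{p_j(f-1),c_j(f)\},\qquad c_{j+1}(f)=c_j(f)-x_j^*(f),\\
p_j(f)=\min\{B',\ p_j(f-1)-x_j^*(f)+\bar h_j(f)\}.
\end{gathered}
\end{equation}
Let $V^*$ be the total amount sent by all lists.

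\stmt{Lemma 2 (Monotonicity)}{Deleting a node from a list does not increase the total amount that the list sends in any frame.}

\pf{Lemma 2} Suppose that the offers to a node are raised in some frames and lowered in none. By induction on $f$ in (\ref{fluid}), none of its levels rises. Hence none of the offers $\max\{0,c_j(f)-p_j(f-1)\}$ that it passes on falls. A deletion can only raise the offers to the next node. So it cannot lower the capacity left unused at the end of the list. \done

Call $(o_i(f))$ a \emph{fluid schedule} if $0\le o_i(f)\le M$ and $\sum_io_i(f)\le kM$, and if each node can make the withdrawals $o_i(f)$ under the battery rule in (\ref{fluid}). A fluid schedule need not respect the lists. Tying nodes to channels nevertheless causes no loss beyond the usual factor for Ranking.

\stmt{Lemma 3 (Random priorities)}{For every fixed fluid schedule with total $O=\sum_{i,f}o_i(f)$, we have $\E V^*\ge(1-1/e)\,O$.}

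\pf{Lemma 3} Generate the lists by choosing a uniformly random partition into groups of size $n$, and sorting each group by independent uniform ranks $y_i\in[0,1]$. Let $v_i$ be the total sent by node $i$, and write $c_i(f)$ for its offers. Let $u_f(y)$ be the expected amount sent in frame $f$ by the nodes of rank below $y$ in one given list. Put
\[
A(y)=k\sum_fu_f(y)=\sum_i\int_0^y\E[v_i\mid y_i=z]\,dz .
\]

Given $y_i=y$, the nodes ahead of $i$ are those of rank below $y$ in a uniformly random set of $n-1$ other nodes. Such a set can be obtained from a uniformly random set of $n$ nodes with fresh ranks: delete $i$ if it is present, and a random member otherwise. Lemma 2, applied to the nodes of rank below $y$, gives
\[
\E[c_i(f)\mid y_i=y]\ge M-u_f(y).
\]

The withdrawals $o_i(f)c_i(f)/M$ are feasible for node $i$ and do not exceed $c_i(f)$. By Lemma 1, $v_i\ge\sum_fo_i(f)c_i(f)/M$. Hence, for almost every $y$,
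\[
A'(y)\ge\sum_{i,f}o_i(f)\Big(1-\frac{u_f(y)}M\Big)\ge O-A(y).
\]
Since $A(0)=0$, we get $\E V^*=A(1)\ge(1-1/e)O$. \done

\section{A Near-Optimal Blind Policy for Large Batteries}

\subsection{Restarted Random Order Policy (RROP)}

Assume $B>4n$, and divide time into frames of $L=\lceil\sqrt{nB}/2\rceil$ slots. The policy has three rules.
\begin{enumerate}
\item Draw $k$ random lists as in Section V, one for each channel, and keep them forever.
\item In the first slot of every frame, each channel polls the head of its list.
\item Within a frame, a channel stays with its node after a success. After a failure it moves to the next node of its list, cyclically.
\end{enumerate}
Like UROP, it takes $O(k)$ operations per slot.

\subsection{Efficiency of RROP}

We compare RROP with the fluid system that has the same lists and harvests, and
\[
M=L-n,\qquad B'=B-2L-1,\qquad F=\lfloor N/L\rfloor.
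\]
The two systems may serve different nodes in the same frame and lose different energy to overflow. The next lemma shows that RROP still never falls far behind.

\stmt{Lemma 4 (Tracking)}{For every list and every harvest sequence, the fluid system sends at most $n$ more than RROP in the first $F$ frames.}

\pf{Lemma 4} Number the list $1,\dots,n$. At a frame boundary, let $p_j$ and $q_j$ be the levels of node $j$ in the fluid system and under RROP. Let $\Delta$ be the amount sent so far by the fluid system minus that sent by RROP. For $U\subseteq\{1,\dots,n\}$ define
\[
\rho(U)=\#\{j<n:\ j\in U,\ j+1\notin U\},\qquad
G(U)=\Delta+\sum_{j\in U}(p_j-q_j+1)-L\rho(U).
\]
Initially $\max_UG(U)\le n$, and always $G(\emptyset)=\Delta$. So it suffices to show that $\max_UG(U)$ does not increase over a frame.

Mark values at the end of the frame by $+$. Let $x_j$ be the number of packets that RROP takes from node $j$ in the frame. Write $x(\cdot)$ and $x^*(\cdot)$ for sums over sets of nodes. Given $U$, we find a set $U'$ with $G^+(U)\le G(U')$.

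Suppose that some $j\in U$ overflows under RROP during the frame. Then $q_j^+\ge B-L$, so $p_j^+-q_j^++1\le-L$. Removing $j$ from $U$ raises $\rho$ by at most one, and therefore does not lower $G^+$. We may thus assume that no node of $U$ overflows. For $j\in U$ we then have $q_j^+=q_j+\bar h_j-x_j$ and $p_j^+\le p_j+\bar h_j-x_j^*$. Consequently,
\begin{equation}\label{step}
G^+(U)\le G(U)+x^*(U^c)-x(U^c).
\end{equation}
If $x^*(U^c)=0$, take $U'=U$. Otherwise let $j_0$ be the largest $j\notin U$ with $x_j^*>0$. The fluid system empties every node ahead of $j_0$, so $x_j^*=p_j$ for $j<j_0$.

\textbf{Case 1:} $U$ has an element smaller than $j_0$. Let $U'=\{j\in U:j>j_0\}$. Since $j_0\notin U$, we have $\rho(U')\le\rho(U)-1$. Using $q_j\ge0$, we get $G(U)\le G(U')+x^*(U)+n-L$. Now (\ref{step}) gives
\[
G^+(U)\le G(U')+M+n-L=G(U').
\]

\textbf{Case 2:} $U$ has no element smaller than $j_0$. Let $T$ be the set of nodes ahead of all nodes of $U$; it is the whole list if $U$ is empty. Then $x^*(U^c)=x^*(T)\le M$ and $x(U^c)\ge x(T)$.

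If some node of $T$ does not fail during the frame, the channel spends all $L$ slots in $T$ and has fewer than $n$ failures. Then $x(T)\ge M$, and (\ref{step}) gives $G^+(U)\le G(U)$.

Otherwise every $j\in T$ is found with less than one unit, so $x_j>q_j-1$. Also $x_j^*\le p_j$ and $\rho(U\cup T)=\rho(U)$. Hence
\[
G^+(U)\le G(U)+\sum_{j\in T}(p_j-q_j+1)=G(U\cup T).
\]
This covers all cases. \done

\stmt{Theorem 4 (Large batteries)}{Let $B>4n$, where $n=\lceil m/k\rceil$. For every horizon and every harvest sequence,
\[
\E V^{\rm RROP}\ge\Big(1-\frac1e\Big)\Big(1-2\sqrt{\frac nB}\Big)\opt-3kL .
\]}

\pf{Theorem 4} Put $\theta=1-2\sqrt{n/B}$. The choice of $L$ gives $L>n$ and $\theta L\le M$. Since $n\ge2$ and $\sqrt{nB}>4$,
\[
3L+1\le\tfrac32\sqrt{nB}+4\le2\sqrt{nB}+n\le(1-\theta)(B+L).
\]
Thus $\theta(B+L)\le B'$.

Let an optimal schedule send $\bar d_i(f)$ packets from node $i$ in frame $f$, leaving the level $\bar q_i(f)$. Both are zero for $f=0$. Define $o_i(f)=\theta\bar d_i(f-1)$. Then $o_i(f)\le M$ and $\sum_io_i(f)\le kM$.

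We claim that under these withdrawals the fluid level after frame $f$ is at least $\theta(\bar q_i(f)+\bar d_i(f))$, which covers the next withdrawal. By induction, that level is at least $\min\{B',\theta\bar q_i(f-1)+\bar h_i(f)\}$. The claim follows because
\[
\bar q_i(f)+\bar d_i(f)\le\min\{B+L,\ \bar q_i(f-1)+\bar h_i(f)\}.
\]

So $(o_i(f))$ is a fluid schedule, and its total is at least $\theta(\opt-2kL)$. By Lemmas 3 and 4, $\E V^{\rm RROP}\ge(1-1/e)\theta(\opt-2kL)-kn$, which implies the stated bound. \done

\textbf{Remark 2:} The same proof applies when the nodes have unequal, unknown capacities $B_i\ge B$. Give node $i$ the fluid capacity $B_i-2L-1$.

\section{An Asymptotically Optimal Blind Policy for Small Batteries}

\subsection{Search-and-Watch Policy}

The bound of Theorem 2 has two equal terms. One is energy left in batteries after a burst of harvesting. The other is energy caught while a burst is in progress. To match the bound, a policy must search almost all the time and must also follow the bursts that it finds, even across pauses.

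Fix an integer $r\ge2$, and put
\[
\gamma=1/r,\quad \ell=6r^4,\quad W=6r^3\ell(\ell^2+2),\quad H=\lfloor(1-\gamma)\sqrt{2nB}\rfloor,\quad J=3r\ell H .
\]
Draw $k$ random lists as before. Each channel runs the following rules on its own list. It maintains \emph{sessions}, each attached to one node.
\begin{enumerate}
\item A slot is offered to the open sessions, oldest first, until one of them uses it to poll its node. A session counts only the slots offered to it.
\item If no session uses the slot, it is a \emph{search slot}, and a uniformly random node of the list is drawn. If that node had no open session at the start of the slot, a session is opened for it and is offered this slot. Otherwise the channel idles.
\item \emph{Test.} A session polls in its first $B$ slots. It closes at the first failure. If there is none, it has \emph{passed}.
\item \emph{Watch.} A session that has passed stays open for $J$ more of its slots. It keeps a credit, initially zero, and each success in the watch adds $W$ to it. If the credit is positive, the slot is \emph{held}: the session polls and spends one unit of credit. If the credit is zero, the session polls with probability $1/(\ell^2B)$.
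\end{enumerate}
Each session tosses all its coins when it opens. It is unaffected by younger sessions and by later searches. So, for fixed harvests, the slots offered to a session and the outcome of its test are determined when it opens.

\subsection{Efficiency of the Policy}

We first study one watch on its own clock, adding together the harvests between consecutive offered slots. Put
\[
\Lambda=(\ell^2+2)(J/W+2B)=\tfrac12\gamma^2H+2(\ell^2+2)B .
\]

\stmt{Lemma 5 (One watch)}{Let a fixed feasible schedule send $\mu$ packets from a node in the $J$ slots of a watch. Let $X$ be the number of packets that the watch collects. Then, whatever the initial levels,
\[
\mu\le\E X+\Lambda\qquad\text{and}\qquad\mu\le(2\ell+4)(\E X+B).
\]}

\pf{Lemma 5} Call the fixed schedule the reference. A \emph{drain} starts when the node is polled while full, unless a drain is in progress, and continues as long as the slots are held. Unless the end of the watch cuts it short, a drain collects at least $B$ packets and continues for at least $WB$ slots after its first. So the number $K$ of drains satisfies
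\begin{equation}\label{K}
BK\le B+\min\{X,J/W\}.
\end{equation}
The other slots form at most $K+1$ intervals. Within one of them, a node that becomes full stays full. So each interval consists of a \emph{low part}, in which the node is not full, followed by a \emph{waiting part}, in which it is.

In a drain the watch collects at least as much as the reference, by Lemma 1. In a low part nothing overflows, so by Remark 1 the reference sends at most $2B$ more than the watch. If $Y$ is the number of reference packets in waiting parts, then
\begin{equation}\label{mu}
\mu\le X+2B(K+1)+Y .
\end{equation}

Call a slot a \emph{trial} if the node is full and the credit is zero. Every waiting slot is a trial. Given the past, a trial starts a drain with probability $1/(\ell^2B)$. Hence $\E Y\le\ell^2B\,\E K$. With (\ref{K}) and (\ref{mu}), this gives the first inequality.

A drain started at a trial $u$ covers the slots of the watch in $(u,u+\ell B]$, so it collects at least as many packets as the reference sends there. A reference packet that lies after the first $\ell B$ slots of a waiting part belongs to this window for $\ell B$ trials. Therefore
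\[
\E X\ge\frac{\ell B}{\ell^2B}\,\E\big[Y-\ell B(K+1)\big].
\]
By (\ref{K}), $\E Y\le2\ell(\E X+B)$. The second inequality now follows from (\ref{K}) and (\ref{mu}). \done

For the next two lemmas, fix a list. Fix also a set $\mathcal O$ of \emph{reference packets} $(i,t)$ of its nodes, with $t\le N$. We require that $\mathcal O$ be feasible for each battery and contain at most $r$ packets in any slot.

Stop the harvests after slot $N$, let the policy run forever, and let $V$ be the number of packets that it collects from the list. This adds at most $nB$ packets. Let $Z$ be the number of slots that are not search slots. Both $V$ and $Z$ are bounded.

A node is \emph{ready} in slot $t$ if it is full and has no open session at the start of that slot. A ready node stays ready until a search draws it, and the session then opened passes. A slot $t$ is \emph{crowded} if, for some $0\le a<t$, more than $\gamma a$ of the slots $t-a,\dots,t$ are not search slots. In particular, every uncrowded slot is a search slot. A reference packet $(i,t)$ is \emph{good} if $t$ is uncrowded and $i$ is ready in slot $t$. Let $\Gamma$ be the number of good packets.

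\stmt{Lemma 6 (Counting good packets)}{If $H\ge1$, then
\[
\E\Gamma\ge|\mathcal O|-\big(\gamma n/H+r^2W+3\ell+2\big)\E V-2nB .
\]}

\pf{Lemma 6} A packet that is not good is of one of three kinds.

\textit{Packets in crowded slots.} An interval that witnesses crowding has length at most $r$ times its number of non-search slots. Remove such an interval for the last crowded slot up to $N$, and repeat to its left. This shows that at most $rZ$ slots are crowded. They contain at most $r^2Z$ reference packets.

Held slots, and test slots after the first of a test, number at most $WV$ together. At most $V/B$ sessions pass, and each makes in expectation at most $J/(\ell^2B)$ polls at zero credit. Since $B\ge1$ and $H^2\le2nB$,
\[
r^2\E Z\le\Big(r^2W+\frac{3r^3H}{\ell B}\Big)\E V\le\Big(r^2W+\frac{\gamma n}H\Big)\E V .
\]

\textit{Packets in search slots during a session of their node that passes.} These slots are offered to that session. By Lemma 5, the slots offered to it contain at most $B+\mu\le3\ell(B+\E X)$ reference packets of the node. Here $B+\E X$ is the expected yield of the session, given the past at its opening. So the expected number of such packets is at most $3\ell\,\E V$.

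\textit{Packets of a node that is neither ready nor in a session that passes.} Such a node is not full, since a test passes if its node is full at any time during it. Suppose that node $i$ sends $V_i$ packets. Its passing sessions leave at most $V_i/B+1$ intervals, and the slots in question form an initial part of each. All harvests in those parts are accepted, and the node accepts at most $V_i+B$ altogether. By Remark 1, it has at most $2V_i+2B$ reference packets there. Summing over the list completes the proof. \done

\stmt{Lemma 7 (Yield of good packets)}{If $n/B$ exceeds a constant that depends only on $r$, then $n\,\E V\ge(1-\gamma)^2H\,\E\Gamma$.}

\pf{Lemma 7} Write $O_r(\cdot)$ for bounds whose constants depend only on $r$. For large $n/B$ we have $H\ge1$ and
\begin{equation}\label{budget}
\frac{H(H+1)}2+r(\Lambda+B)H=\frac{(1+\gamma)H^2}2+O_r(BH)\le nB ,
\end{equation}
because $(1+\gamma)H^2/2\le(1-\gamma)nB$.

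Call $(i,u)$ an \emph{opportunity} if $u$ is a search slot in which $i$ is ready. Given the past, $i$ is then drawn with probability $1/n$. Let $g_i(u)$ be the conditional expected yield of the session that this would open. Let $P$ be the number of maximal intervals of readiness, summed over the nodes. Almost surely each of them ends with a draw. Thus, with sums over opportunities,
\[
n\,\E V\ge\E\sum g_i(u),\qquad n\,\E P=\E\sum1 .
\]
Putting $\psi_i(u)=g_i(u)-(1-\gamma)B$, we obtain
\begin{equation}\label{split}
n\,\E V\ge(1-\gamma)nB\,\E P+\E\sum\psi_i(u).
\end{equation}

Let $\nu=\nu_i(u)$ be the number of good packets of $i$ in $(u,u+J]$ in the actual run. They lie in search slots, which no session opened before $u$ uses. All these slots would therefore be offered to a session opened for $i$ at $u$, whichever node is actually drawn. At most $B$ of them would fall in its test. So, on every sample path, Lemma 5 gives
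\[
g_i(u)\ge\max\{B,\ \nu-\Lambda,\ \nu/(3\ell)\}.
\]
Since $\psi_i(u)\ge\gamma g_i(u)$ and $\psi_i(u)\ge g_i(u)-B$, it follows that
\begin{equation}\label{psi}
\psi_i(u)\ge\max\{\gamma\nu/(3\ell),\ \nu-\Lambda-B\}.
\end{equation}

Share $\psi_i(u)$ equally among these $\nu$ packets, if there are any. Consider an interval of readiness of $i$ that starts in slot $s$, and a good packet in it in slot $t=s+a$. Since $t$ is uncrowded, the packet receives shares from at least $(1-\gamma)\min\{a,J\}$ opportunities $(i,u)$ with $s\le u<t$.

\textbf{Case 1:} $a\ge J$. By (\ref{psi}), the packet receives at least $(1-\gamma)J\gamma/(3\ell)=(1-\gamma)H$.

\textbf{Case 2:} $a<J$. Among the good packets of the interval with $a<J$, set aside the last $\lfloor r(\Lambda+B)\rfloor$, or all if there are fewer. For any other such packet and any $s\le u<t$, the window $(u,u+J]$ contains that packet and all those set aside. Thus $\nu\ge r(\Lambda+B)$, and by (\ref{psi}) each share is at least $1-\gamma$. The packet receives at least $(1-\gamma)^2a$.

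Compare these amounts with a target of $(1-\gamma)^2H$ per good packet. Packets of one interval have distinct values of $a$. So the shortfall in one interval is at most
\[
(1-\gamma)^2\Big[\sum_{a=0}^{H}(H-a)+r(\Lambda+B)H\Big]\le(1-\gamma)^2nB,
\]
by (\ref{budget}). Hence $\sum\psi_i(u)\ge(1-\gamma)^2(H\Gamma-nBP)$. In (\ref{split}), the first term cancels the shortfall. \done

\stmt{Theorem 5 (Small batteries)}{For every $\epsilon>0$ there is a $\beta_0>0$ such that $\eta_{\rm b}\ge(1-\epsilon)\sqrt{2\beta}$ for all $m$, $k$ and $B$ with $\beta=kB/m\le\beta_0$.}

\pf{Theorem 5} Fix an optimal schedule. Keep one of its packets if fewer than $r$ other nodes of the same list send in the same slot. Over the choice of the lists, the expected number of such nodes is at most $(k-1)(n-1)/(kn-1)<1$. By Markov's inequality, each packet is kept with probability at least $1-\gamma$.

Given the lists, the packets kept in each list form a valid set $\mathcal O$. For large $n/B$, Lemmas 6 and 7 give
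\[
|\mathcal O|\le\Big[\big((1-\gamma)^{-2}+\gamma\big)\frac nH+O_r(1)\Big]\E V+2nB .
\]
Sum over the lists and average over their choice. The packets collected after slot $N$ affect only the additive constant, so
\[
\eta_{\rm b}\ge\frac{1-\gamma}{\big((1-\gamma)^{-2}+\gamma\big)n/H+O_r(1)} .
\]
As $\beta\to0$, we have $H/n=(1-\gamma+o(1))\sqrt{2\beta}$, uniformly in $k$ and $B$. Choose $r$ large, and then $\beta_0$ small. \done

\stmt{Corollary 1}{Statements (\ref{large}), (\ref{small}) and (\ref{order}) hold. The limits are uniform in the remaining parameters, and the constants in (\ref{order}) are absolute.}

\pf{Corollary 1} Since $\eta_{\rm b}\le\eta_{\rm o}$ and $n/B\le2/\beta$, Theorems 1 and 4 give (\ref{large}). Since $k/m\le\beta$, Theorems 1, 2 and 5 give (\ref{small}). Theorem 2 also gives the upper bound in (\ref{order}).

For the lower bound, Theorem 5 provides a $\beta_0<1$ such that $\eta_{\rm b}\ge\sqrt\beta$ whenever $\beta\le\beta_0$. If $\beta>\beta_0$, increase $m$ to $\lceil kB/\beta_0\rceil$. By Remark 1, $\eta_{\rm b}\ge\sqrt{\beta_0/2}$. \done

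\section{Conclusion}

For finite batteries and arbitrary harvests, the worst-case value of battery information is governed by $\beta=kB/m$. When $\beta$ and $m/k$ are large, restarted polling of random lists asymptotically matches the best guarantee $1-1/e$ of an omniscient scheduler. When $\beta$ is small, the best blind guarantee is asymptotically $\sqrt{2\beta}$, while an omniscient scheduler keeps at least $1/2$.

These results compare worst cases. They do not say that RROP matches an omniscient policy, or UROP, on every harvest sequence. The parameters of the search-and-watch policy were chosen to simplify the proof and are too large for practical use. For fixed $\beta$ we have determined $\eta_{\rm b}$ only up to a constant factor. It remains open whether, as $m/k\to\infty$, the value $1-1/e$ is already reached at some finite $\beta$.

\begin{thebibliography}{99}
\bibitem{ISS} F. Iannello, O. Simeone, and U. Spagnolini, ``Optimality of myopic scheduling and Whittle indexability for energy harvesting sensors,'' in \emph{Proc. CISS}, 2012.
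\bibitem{BG} P. Blasco and D. G\"und\"uz, ``Multi-access communications with energy harvesting: A multi-armed bandit model and the optimality of the myopic policy,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 33, 2015.
\bibitem{GU} O. M. Gul and E. Uysal-Biyikoglu, ``UROP: A simple, near-optimal scheduling policy for energy harvesting sensors,'' arXiv:1401.0437, 2014.
\bibitem{GD} O. M. Gul and M. Demirekler, ``Asymptotically throughput optimal scheduling for energy harvesting wireless sensor networks,'' \emph{IEEE Access}, vol. 6, pp. 45004--45020, 2018.
\bibitem{MGK} A. Mohan, A. Gopalan, and A. Kumar, ``Throughput optimal decentralized scheduling with single-bit state feedback for a class of queueing systems,'' arXiv:2002.08141, 2020.
\bibitem{PMST} S. Perez-Salazar, I. Menache, M. Singh, and A. Toriello, ``Dynamic resource allocation in the cloud with near-optimal efficiency,'' arXiv:1809.02688, 2018.
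\bibitem{AR} Y. Azar and Y. Richter, ``Management of multi-queue switches in QoS networks,'' \emph{Algorithmica}, vol. 43, 2005.
\bibitem{AL} Y. Azar and A. Litichevskey, ``Maximizing throughput in multi-queue switches,'' \emph{Algorithmica}, vol. 45, 2006.
\bibitem{Bi} M. Bienkowski, ``An optimal lower bound for buffer management in multi-queue switches,'' in \emph{Proc. SODA}, 2011; arXiv:1007.1535.
\bibitem{KVV} R. M. Karp, U. V. Vazirani, and V. V. Vazirani, ``An optimal algorithm for on-line bipartite matching,'' in \emph{Proc. STOC}, 1990.
\bibitem{Sc} M. Schmidt, ``Packet buffering: Randomization beats deterministic algorithms,'' in \emph{Proc. STACS}, 2005.
\bibitem{HJPSZ} D. Hathcock, B. Jin, K. Patton, S. Sarkar, and M. Zlatin, ``The online submodular assignment problem,'' arXiv:2401.06981, 2024.
\bibitem{BM} B. Birnbaum and C. Mathieu, ``On-line bipartite matching made simple,'' \emph{ACM SIGACT News}, vol. 39, no. 1, 2008.
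\bibitem{DJK} N. R. Devanur, K. Jain, and R. D. Kleinberg, ``Randomized primal-dual analysis of RANKING for online bipartite matching,'' in \emph{Proc. SODA}, 2013.
\end{thebibliography}

\end{document}
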